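# The Memory Cost of Deep Q-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep Q-learning converges at a dimension-free rate when Bellman backups are compositions of low-dimensional Hölder functions. The analysis behind this rate uses experience replay only to make samples independent. We show that the storage provided by replay is itself necessary, even when the samples are already independent. To this end, we bound the sample complexity of all learners that keep $M$ bits between transitions.

For compositions of univariate Lipschitz functions and averages on $[0,1]^r$, $r\ge3$, accuracy $\varepsilon$ is attainable with $\varepsilon^{-3}$ transitions and a network of $\varepsilon^{-1}$ weights. Up to arbitrarily small losses in the exponents, we prove that this sample size requires $\varepsilon^{-3}$ bits of memory, as much as storing every transition. For $\varepsilon^{-1}\le M\le\varepsilon^{-2}$, the sample complexity is exactly $\varepsilon^{-(r+3)}/M$. Hence a learner with room only for that network gains nothing from the compositional structure. For larger $M$, we determine the exponent of the sample overhead within a factor $1-1/r$. The lower bounds are unconditional and allow unlimited computation.

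## 1 Introduction

The deep Q-network (DQN) of Mnih et al. (2015) combines a neural network with a large store of past transitions, the replay memory. Fan, Wang, Xie and Yang (2019) gave a statistical explanation of its success. They model DQN as neural fitted Q-iteration (FQI) and assume that Bellman backups are compositions of Hölder functions. Up to logarithms, FQI then finds an $\varepsilon$-optimal policy from $\varepsilon^{-2-\kappa}$ transitions, using a network with $\varepsilon^{-\kappa}$ weights. The exponent $\kappa$ depends on the pieces of the composition and need not grow with the dimension $r$ of the state.

In that account, the purpose of replay is to remove temporal dependence. If this were its only purpose, the buffer could be discarded whenever the data are independent, which would save a factor $\varepsilon^{-2}$ in storage. We ask whether the dimension-free rate survives without the buffer and, if it does not, how much memory it needs.

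Two features make this question difficult. First, the memory of interest is far larger than the description length of $Q^*$, so counting arguments give nothing. Second, on a small cube a smooth composition has few degrees of freedom. A learner can exploit this by spending all its memory on one cube at a time, so hard instances cannot look random at all scales.

We show that this strategy is essentially the best one. Let $J$ be the number of cubes into which the state space must be cut so that the data needed for one cube fit in memory. We obtain three results.

1. A localized version of FQI needs only $J$ times as many transitions as FQI with unlimited memory.
2. For a five-layer class built from $t$-variate Hölder functions, every learner pays a factor of at least $J^{1-t/r}$. This identifies the exact memory exponent required for the rate of Fan et al.
3. When the memory is below $\varepsilon^{-2}$, every learner pays the full factor $J$. For $\kappa<2$, this gives the exact rate of deep Q-learning without replay.

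### 1.1 Related Works

Dimension-free rates for compositional regression are due to Horowitz and Mammen (2007), Bauer and Kohler (2019) and Schmidt-Hieber (2020). The analysis of Fan et al. has been extended to $\epsilon$-greedy exploration (Liu et al., 2022) and to dependent data (Halgryn et al., 2026). These works do not restrict memory. Nagaraj et al. (2020) prove that replay helps against temporal dependence, and Elsayed et al. (2024) study deep reinforcement learning without replay empirically.

Our model of memory is that of Raz (2016). Garg, Kothari and Raz (2020) prove lower bounds for local predicates on random hypergraphs, with memory below the seed length when the locality is constant. Garg et al. (2021) show that learning an $m$-bit parity with bias $\varepsilon$ takes $\Omega(m^2/\varepsilon)$ bits or exponentially many samples. The optimal bound $\Omega(m^2/\varepsilon^2)$ was recently proved by Lyu and Huang (2027) and in arXiv:2612.49123. A factor $\varepsilon^{-2}$ in a memory bound is therefore not new in itself. Our subject is the nonparametric problem, where smoothness forces many local dependencies among the values of the target, and these determine the trade-off.

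Several of our tools are borrowed.

- Truncating a Fourier expansion along a stream is the method of Forbes and Kelley (2018), following Haramaty et al. (2018). We extend it to repeated inputs and to distributions that lack bounded independence.
- The hard functions are a form of tabulation hashing (Siegel, 2004).
- Lemma 5.2 uses a sampling argument in the spirit of Katz and Trevisan (2000).
- Lemma 5.3 is a discrete form of the Fisher information bound of Barnes et al. (2020).
- Algorithm 1 uses multiplicative weights (Littlestone and Warmuth, 1994).

### 1.2 Notation

We write $[m]=\{1,\dots,m\}$ and $x\wedge y=\min\{x,y\}$. The norms of $L^2(\sigma)$ and $L^1(\mu)$ are $\|\cdot\|_\sigma$ and $\|\cdot\|_{1,\mu}$. Limits refer to $\varepsilon\to0$. Constants, including those in $\lesssim$ and $\asymp$, may depend on the fixed parameters of the problem and on the slack $\eta$, but not on $\varepsilon$ or $M$. For probability vectors, $\mathrm{Hel}^2(\lambda,\lambda')=\sum_v(\sqrt{\lambda_v}-\sqrt{\lambda'_v})^2$.

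## 2 Background

### 2.1 Reinforcement Learning

Consider a Markov decision process (MDP) with states $\mathcal S=[0,1]^r$, a finite action set $\mathcal A$, random rewards in $[-1,1]$ and discount $\gamma\in(0,1)$. Put $V_{\max}=1/(1-\gamma)$. Let $Q^\pi$ be the action-value function of a policy $\pi$, and let $Q^*$ be the optimal one. The Bellman optimality operator is
$$(TQ)(s,a)=\mathbb E\big[R+\gamma\max_{a'}Q(S',a')\,\big|\,S=s,\ A=a\big].$$

### 2.2 Compositional Classes

For $m<\beta\le m+1$ with $m$ an integer, the $\beta$-Hölder norm is the sum of the sup-norms of all derivatives of order at most $m$ and the $(\beta-m)$-Hölder seminorms of those of order $m$.

**Definition 2.1.** The class $\mathcal G$ with parameters $\{p_j,t_j,\beta_j\}_{j\in[q]}$ and radius $H$ consists of the functions $g_q\circ\dots\circ g_1$ of the following form. We have $p_1=r$, $g_j:[0,1]^{p_j}\to[0,1]^{p_{j+1}}$ for $j<q$, and $g_q$ is real-valued. Each component of $g_j$ depends on at most $t_j$ variables and has $\beta_j$-Hölder norm at most $H$.

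Define
$$\beta_j^*=\beta_j\prod_{i>j}(\beta_i\wedge1),\qquad \kappa=\max_j t_j/\beta_j^*,\qquad n_*=\varepsilon^{-2-\kappa}.$$
The exponent $\alpha^*$ of Fan et al. equals $\kappa/(2+\kappa)$. Up to logarithms, their Theorem 4.4 uses $n_*$ transitions and a ReLU network with $\varepsilon^{-\kappa}$ nonzero weights.

## 3 Understanding Experience Replay

To ask whether a buffer is necessary, we must count everything that could substitute for it.

**Definition 3.1.** An *$M$-bit learner* reads transitions $(S_i,A_i,R_i,S_i')$, $i\in[n]$, in order. It keeps a state $W_i\in\{0,1\}^M$, updated by
$$W_i=U_i(W_{i-1},S_i,A_i,R_i,S_i'),$$
and it outputs a policy determined by $W_n$. All maps are arbitrary measurable functions and may use a shared random seed.

The state $W_i$ accounts for the Q-network, the target network, the optimizer and the buffer. At logarithmic precision and up to logarithms, neural FQI has $M=n_*$, while the same network trained without replay has $M=\varepsilon^{-\kappa}$.

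Following Fan et al., the pairs $(S_i,A_i)$ are i.i.d. from a given distribution $\sigma$. Our lower bounds also hold online, where $S_{i+1}=S_i'$ and the learner chooses $A_i$ from $(W_{i-1},S_i)$.

A learner with limited memory can restrict its attention to a cube $B$ of side $\delta$. It stores the transitions that fall in $B$, solves a regression there, records the conclusion, and empties the buffer. Each useful transition then costs about $\delta^{-r}$ observed ones. Algorithm 1 does this while keeping the total number of useful transitions near $n_*$.

Let $\mathcal N$ be a finite net of action-value functions. Let $\|\cdot\|_B$ be $1/V_{\max}$ times the $L^2$ norm under $\sigma$ conditioned on $B\times\mathcal A$. Write $\mathrm{Ball}_B(f,e)=\{f'\in\mathcal N:\|f'-f\|_B\le e\}$. The parameters are specified in Appendix B.

> **Algorithm 1 (Localized FQI).** Set $\tilde Q_0=0$. For $k=0,\dots,K-1$, start with uniform weights $w$ on $\mathcal N$ and an empty log. Run the following round a number of times drawn uniformly from $\{0,\dots,n_1-1\}$.
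>
> 1. Draw a cube $B$ with probability $\sigma(B\times\mathcal A)$. Draw a scale $e$ and a level $\ell$ with probability $e^2/\ell$. With the remaining probability, skip the round.
> 2. Call $f\in\mathcal N$ *heavy* if $w(\mathrm{Ball}_B(f,e/16))\ge2^{-\ell}$. At the top level, call every $f$ heavy. Take as candidates a maximal set of heavy functions with pairwise distances greater than $e/8$.
> 3. Store the next $\lceil C_0\ell/e^2\rceil$ transitions with state in $B$, with targets $R+\gamma\max_a\tilde Q_k(S',a)$. Let $\hat g$ be the least-squares candidate. Empty the buffer.
> 4. If $w(\mathrm{Ball}_B(\hat g,e))\le2/3$, replace $w$ by $\frac12w+\frac12w(\cdot\mid\mathrm{Ball}_B(\hat g,e))$, and append $B,e,\ell$ and the index of $\hat g$ among the candidates to the log.
>
> On each cube, let $\tilde Q_{k+1}$ be the center of a smallest ball of weight greater than $2/3$. After the last iteration, output the greedy policy of $\tilde Q_K$.

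The weights are never stored, since the log determines them. The log of the previous iteration plays the role of the target network.

## 4 Theoretical Results

We use the two assumptions of Fan et al. The first is stated for all bounded functions rather than for one family of networks. This form follows from their sufficient conditions on transition densities, and it makes the lower bounds stronger.

**Assumption 4.1.** For every measurable $Q$ with $\|Q\|_\infty\le V_{\max}$ and every $a\in\mathcal A$, we have $(TQ)(\cdot,a)\in\mathcal G$.

**Assumption 4.2.** Start the MDP from $(S_0,A_0)\sim\mu$. Let $c_m$ be the supremum, over sequences of policies, of the $L^2(\sigma)$ norm of the density of $(S_m,A_m)$ with respect to $\sigma$. Then $(1-\gamma)^2\sum_{m\ge1}\gamma^{m-1}m\,c_m\le\phi_0$.

Fix $|\mathcal A|=2$, $\phi_0\ge\sqrt2$ and $H\ge V_{\max}+2$. Let $n(\varepsilon,M)$ be the least $n$ such that, for every $\sigma$, some $M$-bit learner with $n$ transitions achieves
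$$\|Q^*-Q^\pi\|_{1,\mu}\le\varepsilon\quad\text{with probability at least }2/3$$
whenever both assumptions hold.

**Definition 4.3.** Let $t$ divide $r$, with $r\ge2t$, and let $\beta\in(0,1]$. The class $\mathcal G_d$ of width $d$ has $q=5$ and
$$(p_j)=(r,dtr,dt,d,1),\qquad(t_j)=(1,r,t,d,1),\qquad(\beta_j)=(1,r+d,\beta,r+d,1).$$

For this class $\kappa=t/\beta$, whatever $r$ and $d$ are. We use the second and fourth layers only to take averages. The hard instances have the form
$$f(s)=g\Big(\frac1d\sum_{j=1}^df_j(\Psi_j(s))\Big),\qquad \Psi_{jl}(s)=\frac1r\sum_{i=1}^r\psi_{jli}(s_i),\quad l\in[t],\tag{4.1}$$
where $g$ and $\psi_{jli}$ are Lipschitz and $f_j$ is $\beta$-Hölder.

A full buffer has size $n_*$, and a lookup table of accuracy $\varepsilon$ has size $\varepsilon^{-r/\beta}$. Define
$$M_*=\min\{n_*,\ \varepsilon^{-r/\beta}\},\qquad J=\min\Big\{\Big(\frac{n_*}{M}\Big)^{r/t},\ \frac{\varepsilon^{-r/\beta}}{M}\Big\}.$$

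**Theorem 4.4.** For every $\eta\in(0,1)$ there is $d_0$ such that the following hold for $\mathcal G=\mathcal G_d$ with $d\ge d_0$, all sufficiently small $\varepsilon$, and all $1\le M\le M_*$.

- **(a)** $n(\varepsilon,M)\ge\varepsilon^{\eta}\,n_*\,J^{1-t/r}$.
- **(b)** If $M\le\varepsilon^{-2+\eta}$, then $n(\varepsilon,M)\ge\varepsilon^{\eta}\,n_*\,J$.
- **(c)** If $M\ge\varepsilon^{-\kappa-\eta}$, then $n(\varepsilon,M)\le\varepsilon^{-\eta}\,n_*\,J$.

Parts (a) and (b) also hold online.

By (a), a learner that uses at most $\varepsilon^{-\eta}n_*$ transitions has $M\ge\varepsilon^{4\eta}M_*$. By (c), memory $M_*$ suffices. Thus the rate of Fan et al. requires room for the whole data set or for the whole table, whichever is smaller. Once $r\ge t+2\beta$, the data set is the smaller of the two.

For $t=\beta=1$ and $r\ge3$, the theorem reads as follows, with $\eta$ suppressed.

| Memory $M$ | Sample complexity |
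|---|---|
| $\varepsilon^{-1}$ (network only) | $\varepsilon^{-(r+2)}$ |
| $\varepsilon^{-1}\le M\le\varepsilon^{-2}$ | $\varepsilon^{-(r+3)}/M$ |
| $\varepsilon^{-3}/x$, for $1\le x\le\varepsilon^{-(r-3)/(r-1)}$ | between $\varepsilon^{-3}x^{r-1}$ and $\varepsilon^{-3}x^{r}$ |
| $\varepsilon^{-3}$ (full replay) | $\varepsilon^{-3}$ |

The first entry is the sample size for estimating an arbitrary Lipschitz function of $r$ variables (Stone, 1982). The states in the hard instances are i.i.d., so temporal dependence plays no part. The lower bounds also cover Minimax-DQN, because an MDP is a zero-sum game in which one player has a single action.

Part (c) is a special case of a bound for every compositional class. Put $\bar\beta_j=\prod_{i\le j}(\beta_i\wedge1)$, with $\bar\beta_0=1$, and
$$h(\delta)=\max_{j\in[q]}\big(1+\delta^{\bar\beta_{j-1}}\varepsilon^{-1/\beta_j^*}\big)^{t_j}.$$

**Theorem 4.5.** Fix any class $\mathcal G$, any finite $\mathcal A$ and any $\eta>0$. Let $\varepsilon$ be sufficiently small and $\delta\in[\varepsilon^{1/\bar\beta_q},1]$. Under Assumptions 4.1 and 4.2, Algorithm 1 achieves error $\varepsilon$ with probability at least $2/3$. It uses at most $\varepsilon^{-\eta}n_*\delta^{-r}$ transitions, and its number of bits is at most
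$$\varepsilon^{-\eta}\big(\varepsilon^{-\kappa}+\min\{h(\delta)\varepsilon^{-2},\ \delta^r\varepsilon^{-r/\bar\beta_q}\}\big).$$

For a single $r$-variate Hölder layer with $\beta\le1$, the choice $\delta=1$ shows that memory $\varepsilon^{-\kappa-\eta}$ already gives the full rate. The need for replay thus comes from composition.

*Proof sketch of Theorem 4.4.* A function of the form (4.1) can equal $bF(z)$ on the cells $z$ of a grid, where $b\asymp\varepsilon$ and $F(z)$ is a product of $d$ entries from random sign tables. We approximate the law of the learner's memory by a polynomial in $F$. Its degree is about $M$ times the information that the data carry on one cell.

Different monomials in $F$ can coincide as functions of the tables. We show that this happens only through clustered sets of cells, and that below the sample size in (a) the clusters carry little total signal.

For (b), we place nearly $\varepsilon^{-\kappa}$ independent problems in different regions and cut the stream into equally many windows. Each window yields $o(1)$ information about all the problems together.

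## 5 Proof of the Main Theorem

Throughout, $\eta'>0$ is sufficiently small in terms of $\eta$, $r$ and $\beta$. The auxiliary results are proved in Appendix A.

**Step (i): Reduction to prediction.** Let $X=\{0,\dots,N-1\}^r$. Call maps $L_1,\dots,L_d:X\to\mathbb Z^t$ *$D$-regular* if every coordinate of every $L_j$ has the form $\sum_i\iota_i(z_i)$, where each $\iota_i$ takes values in $\{0,\dots,DN\}$ and changes by at most $D$ between consecutive integers. For independent uniform signs $\theta=(\theta_j(y))$, put
$$F_\theta(z)=\prod_{j=1}^d\theta_j(L_jz).\tag{5.1}$$
The *core* of $z$ is $\prod_i[z_i/N,(z_i+\frac12)/N]$. We realize a multiple of $F_\theta$ on the cores by a function (4.1), as follows.

- Let each $\psi$ equal $\iota_i(z_i)/(2DN)$ on $[z_i/N,(z_i+\frac12)/N]$. Interpolate linearly, and extend by a constant at the right end. Then $\psi$ is 1-Lipschitz, and $\Psi_j=L_jz/(2rDN)$ on the core of $z$.
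- Put $a_0=(2rDN)^{-\beta}$ and $f_j(y/(2rDN))=a_0\mathbf 1\{\theta_j(y)=-1\}$. These values have $\beta$-Hölder constant at most 1. They therefore extend to a function with the same constant and range in $[0,a_0]$.
- Put $b=a_0/(\pi d)$ and $g(x)=b\cos(\pi dx/a_0)$, which is 1-Lipschitz.

The resulting function $f_\theta$ equals $bF_\theta(z)$ on the core of $z$.

Let $\mathcal A=\{\pm1\}$, and let the reward be a random sign with mean $af_\theta(s)$. Draw the initial state and every next state from the uniform law $\nu$ on the union of the cores. Take $\mu=\sigma=\nu\times\mathrm{Unif}(\mathcal A)$. Then $(TQ)(\cdot,a)$ is $af_\theta$ plus a constant of size at most $\gamma V_{\max}$, and $c_m\le\sqrt2$. So both assumptions hold.

Let $\bar\pi(s)$ be the mean action of $\pi$, and let $z(s)$ index the core containing $s$. Then
$$Q^*-Q^\pi\equiv\frac{\gamma b}{1-\gamma}\Big(1-\mathbb E_{s\sim\nu}[F_\theta(z(s))\bar\pi(s)]\Big).$$
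Choose the largest $N$ with $\gamma b/(1-\gamma)\ge4\varepsilon$. For both choices of $D$ below, this gives $b\asymp(DN)^{-\beta}\asymp\varepsilon$. A successful learner has correlation at least $3/4$ with probability $2/3$, and always at least $-1$. Averaging over $\theta$ as well,
$$\mathbb E[F_\theta(z(s))\bar\pi(s)]\ge1/6.\tag{5.2}$$

Now condition on the seed and on all states, and in the i.i.d. model on the actions too. Put $z_i=z(S_i)$. Given $F=F_\theta$, the *labels* $Y_i=A_iR_i$ are independent signs with means $bF(z_i)$. The state $W_i$ is a fixed function of $(W_{i-1},Y_i)$. We call such a recursion an *$M$-bit program*. It is defined for every $F\in\{\pm1\}^X$.

Let $\lambda(F)$ be the law of the final state. Let $\lambda^{\le k}$ be the part of degree at most $k$ in its multilinear expansion in $F$.

**Step (ii): Polynomial approximation.** For $I\subseteq X$, let $\partial I$ be the set of pairs $(j,y)$ such that $L_jz=y$ for an odd number of $z\in I$. Thus
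$$\prod_{z\in I}F_\theta(z)=\prod_{(j,y)\in\partial I}\theta_j(y).$$
An *even cover* is a nonempty set $E$ with $\partial E=\emptyset$. Call $I$ *clustered* if it is empty or lies in an even cover of size at most $2|I|$.

Suppose that each $z$ occurs $m_z\le m$ times among $z_1,\dots,z_n$. Put
$$\rho^2=9b^2m,\qquad \omega_j=\sum_{I\text{ clustered},\,|I|=j}\ \prod_{z\in I}9b^2m_z .$$

**Theorem 5.1.** Let $F_\theta$ be given by (5.1), for arbitrary maps $L_j$ on a finite set $X$, and suppose $\rho\le1$. For every $M$-bit program, every $k\ge1$ and every even $p\ge2$,
$$\mathbb E_\theta\|\lambda(F_\theta)-\lambda^{\le k}(F_\theta)\|_1\le2n\,6^k\,2^{M/p}\sum_{j=0}^k(\rho^2p)^{(k-j)/2}\omega_j^{1/2}.\tag{5.3}$$
Moreover, for every $z_0\in X$ and every vector $\chi$ with entries in $[-1,1]$,
$$\big(\mathbb E_\theta[F_\theta(z_0)\langle\chi,\lambda^{\le k}(F_\theta)\rangle]\big)^2\le\rho^2+2\sum_{j=1}^k\omega_j.\tag{5.4}$$

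**Step (iii): Proof of (a).** Put $u=r/t$. Let $L_j$ be the linear map with rows $(1,c,\dots,c^{r-1})$ for $c=(j-1)t+1,\dots,jt$. These maps are $D$-regular with the constant $D=(dt)^r$, so $N\asymp\varepsilon^{-1/\beta}$. By the Vandermonde determinant, any $u$ of the values $L_jz$ determine $z$.

**Lemma 5.2.** If $d$ is large enough in terms of $\eta'$ and $r$, there are at most $(3d^uj^{u-1}N^{\eta'})^j$ clustered sets of size $j\ge1$.

Put $h=\max\{\varepsilon^2M,M^{1/u}\}$ and suppose that
$$n\le N^{r-2\eta'}/(\varepsilon^2h^{u-1}).\tag{5.5}$$
Take $m=\lceil6n/N^r+(r+1)\log_2N\rceil$. Chernoff's bound gives $\mathbb P(m_z\ge m)\le2^{-m}$, so all $m_z\le m$ with probability $1-o(1)$. Also $\rho\to0$.

Let $\tau=1/24$, and let $p$ be the largest even integer with $\rho^2p\le\tau^2$. Set $k=\lceil M/p+\log_2(100n)\rceil$. Since $M\le h^u$, (5.5) gives
$$k\lesssim\varepsilon^2M(n/N^r+\log N)+\log N\lesssim h\log N.$$

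The cells $z_i$ are i.i.d. uniform, so $\mathbb E\prod_{z\in I}m_z\le(n/N^r)^{|I|}$. By Lemma 5.2, $\mathbb E\omega_j\le x^j$ for $j\le k$, where
$$x\lesssim k^{u-1}N^{\eta'}\varepsilon^2n/N^r\lesssim(\log N)^{u-1}N^{-\eta'}\to0 .$$
By Markov's inequality and a union bound, $\omega_j\le\tau^{2j}$ for all $j\le k$ with probability $1-o(1)$.

On these events, the right side of (5.3) is at most $2n\,2^{M/p}(k+1)4^{-k}\le0.02$. The right side of (5.4) is at most $3\tau^2$. Apply both with $\chi_v$ equal to the value of $\bar\pi(s)$ when the final state is $v$. The correlation in (5.2) is then at most $0.02+\sqrt3/24+o(1)<1/6$.

Hence a successful learner violates (5.5). Since $N^r/(\varepsilon^2h^{u-1})\asymp n_*J^{1-1/u}$, this proves (a).

**Step (iv): Proof of (b).** Let $N_0=\lceil N^{\eta'}\rceil$. Draw independent uniform tables $\alpha_{ji}:\{0,\dots,N-1\}\to\{0,\dots,N_0-1\}$, and put $\alpha_j(z)=\sum_i\alpha_{ji}(z_i)$.

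Two distinct points agree under $\alpha_j$ with probability at most $1/N_0$, independently over $j$. Let $c_0=\lceil3r/\eta'\rceil$. Since $N^{2r}2^dN_0^{-c_0}<1$ for large $N$, we can fix tables for which any two points agree for fewer than $c_0$ indices $j$. Define
$$L_jz=(rN_0z_1+\alpha_j(z),\ rN_0z_2,\ \dots,\ rN_0z_t).$$
These maps are $2rN_0$-regular, so $N\asymp\varepsilon^{-1/(\beta(1+\eta'))}$.

Split $X$ into $N^t$ *blocks* according to $(z_1,\dots,z_t)$. Different blocks use disjoint entries of $\theta$, so $F_\theta$ is independent across blocks. In an even cover, each point agrees with some other point under every $L_j$. An even cover thus has more than $d/c_0$ points. We choose a constant $k$ below and take $d\ge4kc_0$. Then $F_\theta$ is $4k$-wise independent, and $\omega_1=\dots=\omega_k=0$.

Put $n_0=\lfloor\varepsilon^{\eta'}N^r/(\varepsilon^2M)\rfloor$ and suppose $n\le N^tn_0$. Pad the stream and cut it into $N^t$ windows of length $n_0$. Let $m=\lceil6n_0/N^r\rceil\gtrsim\varepsilon^{-\eta/2}$. With probability $1-o(1)$, no cell occurs more than $m$ times in any window. Fix such a sequence of states. Within a window, $\rho^2M\lesssim\varepsilon^{\eta'}$.

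With $p=2M$, the bound (5.3) for one window is at most a number $\zeta\lesssim n_0\varepsilon^{\eta'k/2}$. Choose $k$, depending only on $r,\beta,\eta'$, so that $N^{3r}\zeta\to0$.

Let $F^z$ denote $F$ with the sign at $z$ reversed. We need two lemmas.

**Lemma 5.3.** If $\rho^2\log N\le1$, then every $M$-bit program and every $F\in\{\pm1\}^X$ satisfy
$$\sum_{z\in X}\mathrm{Hel}^2(\lambda(F),\lambda(F^z))\lesssim\rho^2M\log N+N^{-r}.$$

**Lemma 5.4.** Let $F\in\{\pm1\}^{X'}$ have $4k$-wise independent uniform coordinates. Let $\lambda$ map $\{\pm1\}^{X'}$ to probability vectors, and let $\bar\lambda$ be its average over the whole cube. Suppose $\mathbb E\|\lambda(F')-\lambda^{\le k}(F')\|_1\le\zeta$ for $F'=F$ and for each $F'=F^z$. There are $c,C>0$, depending only on $k$, such that every event $\mathcal E$ of probability at least $1-c$ satisfies
$$\mathbb E\,\mathrm{Hel}^2(\lambda(F),\bar\lambda)\le C\,\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{z\in X'}\mathrm{Hel}^2(\lambda(F),\lambda(F^z))\Big]+C|X'|^2\zeta .$$

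Fix a block $X'$ and the values of $F_\theta$ outside it. Write $F$ for the values inside it. Let $V_l$ be the memory after window $l$, and let $\lambda_l(F)$ be its law given $V_{l-1}$ and $F$. Put
$$\mathcal I_l=\sum_{z\in X'}\mathrm{Hel}^2(\lambda_l(F),\lambda_l(F^z)).$$
For each value of $V_{l-1}$, the hypothesis of Lemma 5.4 follows from (5.3) by averaging over the labels outside the block. For $F^z$, apply (5.3) to the program that negates the labels at $z$.

Let $\mathbb P$ be the true law of $(F,V_1,\dots,V_{N^t})$. Let $\bar{\mathbb P}$ be the law under which $F$ has the same distribution, but the $V_l$ evolve independently of $F$ with kernels $\bar\lambda_l$. Let $\Lambda_l$ be the likelihood ratio of $\mathbb P$ to $\bar{\mathbb P}$ up to window $l$. Define the stopping times
$$\tau_1=\min\{l:|\Lambda_l-1|>1/20\},\qquad \tau_2=\min\{l:\bar{\mathbb P}(\tau_1\le l\mid V_1,\dots,V_l)>c\}.$$

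On $\{\tau_2\ge l\}$, apply Lemma 5.4 under $\bar{\mathbb P}$, conditionally on $V_1,\dots,V_{l-1}$, with $\mathcal E=\{\tau_1\ge l\}$. Since $\Lambda_{l-1}\ge1/2$ on $\mathcal E$, we obtain
$$\bar{\mathbb E}\sum_{l\le\tau_2\wedge N^t}\mathrm{Hel}^2(\lambda_l(F),\bar\lambda_l)\lesssim x:=\mathbb E\sum_l\mathcal I_l+N^{3r}\zeta .$$

Let $\tau_3=\tau_1\wedge\tau_2\wedge N^t$. Under $\bar{\mathbb P}$, $\Lambda_l$ is a martingale. Given $F$ and the past, $\sqrt{\Lambda_l}$ has mean $\sqrt{\Lambda_{l-1}}\,(1-\frac12\mathrm{Hel}^2(\lambda_l(F),\bar\lambda_l))$. Hence
$$\bar{\mathbb E}(\sqrt{\Lambda_{\tau_3}}-1)^2=\bar{\mathbb E}\sum_{l\le\tau_3}\sqrt{\Lambda_{l-1}}\,\mathrm{Hel}^2(\lambda_l(F),\bar\lambda_l)\lesssim x .$$
It follows that $\bar{\mathbb P}(\tau_1\le\tau_2\wedge N^t)\lesssim x$. By the definition of $\tau_2$, this probability is at least $c\,\bar{\mathbb P}(\tau_2\le N^t)$. Therefore $\bar{\mathbb P}(\tau_1\le N^t)\lesssim x$, and
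$$\mathrm{TV}(\mathbb P,\bar{\mathbb P})=\bar{\mathbb E}(1-\Lambda_{N^t})_+\le1/20+O(x).$$

Under $\bar{\mathbb P}$ the output is independent of $F$. So the learner's correlation on this block is at most $1/10+O(x)$.

Now average over the values outside the block and over the $N^t$ blocks. In each window, Lemma 5.3 bounds the sum of $\mathcal I_l$ over all blocks by $o(1)$, uniformly in $\theta$ and $V_{l-1}$. There are as many windows as blocks, so the average of $x$ is $o(1)$. This contradicts (5.2).

Thus $n>N^tn_0\asymp\varepsilon^{\eta'-2}N^{r+t}/M$. This proves (b), because $n_*J\le\varepsilon^{-2-(r+t)/\beta}/M$.

**Step (v): Proof of (c).** For $\mathcal G_d$ we have $\bar\beta_5=\beta$. Inspecting the five layers gives $h(\delta)\lesssim(\delta\varepsilon^{-1/\beta})^t$ for $\delta\in[\varepsilon^{1/\beta},1]$. Define $\delta$ by $\delta^{-r}=\varepsilon^{-\eta/2}J$. It lies in this range, and
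$$\min\{\delta^tn_*,\ \delta^r\varepsilon^{-r/\beta}\}\le\varepsilon^{\eta t/(2r)}M .$$
Theorem 4.5, with $\eta'$ in place of $\eta$, gives (c). ∎

**Remark 5.5.** Smoother layers do not remove the effect. Suppose the three nonlinear layers have smoothness $\beta_1,\beta_3,\beta_5\ge1$. Using rescaled smooth steps and bumps in Step (i) gives $b\asymp N^{-\beta_1\beta_3\beta_5}$ for constant $D$. Step (iii) still shows that a successful learner violates (5.5). For $M\le\varepsilon^{-2}$ this yields $n\ge\varepsilon^{\eta-2-r/(\beta_1\beta_3\beta_5)}/M$, whose exponent grows linearly in $r$.

## 6 Conclusion

The dimension-free rate of deep Q-learning depends on storage as well as on approximation. For the classes studied here, with $r\ge t+2\beta$, it requires as much memory as a buffer of all transitions, up to an arbitrarily small loss in the exponent. For univariate Lipschitz compositions, a learner limited to the size of the statistically optimal network has exactly the unstructured exponent. The bounds concern total memory, so they do not distinguish a buffer from an equally large network.

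Several questions remain open. For $\varepsilon^{-2}<M<M_*$, our bounds differ by the factor $J^{t/r}$, and we expect the upper bound to be the correct one. We do not determine the exact memory threshold when every layer is smoother than Lipschitz. The lower bounds do not cover simulators that can revisit a chosen state. Finally, Algorithm 1 uses knowledge of $\sigma$ and, like the analysis of Fan et al., disregards computation.

## Appendix A Proofs of Auxiliary Results

We use two standard forms of hypercontractivity for a multilinear polynomial $P$ of degree at most $l$ (O'Donnell, 2014, Chapters 9 and 11).

- In independent standard Gaussians, $\|P\|_p\le(p-1)^{l/2}\|P\|_2$ for $p\ge2$.
- In independent uniform signs, $\mathbb EP^4\le9^l(\mathbb EP^2)^2$.

### A.1 Proof of Theorem 5.1

**Step (i): A level inequality.** Fix any prefix of the stream. Let $\mathbb E_0$ refer to the law of its labels when $F$ is uniform on $\{\pm1\}^X$. Norms of functions of the labels are taken under this law.

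Let $T_z$ be the sum of the labels at $z$, and put $\xi_z=\tanh(T_z\operatorname{artanh}b)$. The law of the labels given $F$ has density $\prod_z(1+\xi_zF(z))$ relative to the reference law. Write $\xi_I$ and $F_I$ for products over $z\in I$. The memory $W$ at the end of the prefix satisfies
$$\mathbb P(W=v\mid F)=\sum_I\mathbb E_0[\mathbf 1\{W=v\}\xi_I]\,F_I.\tag{A.1}$$

Under $\mathbb E_0$ the $\xi_z$ are independent and symmetric, and $|\xi_z|\le1\wedge b|T_z|$. Let $Z$ be standard Gaussian. Symmetrization and $m_zb^2\le1$ give, for integers $i\ge1$,
$$\|T_z\|_{2i}\le m_zb+2\sqrt{m_z}\|Z\|_{2i}\le3\sqrt{m_z}\|Z\|_{2i}.$$
Thus $\mathbb E_0\xi_z^2\le9b^2m_z$, and every moment of $\xi_z$ lies between $0$ and the same moment of $\rho Z$.

Expanding the $p$-th power and comparing with Gaussians term by term gives $\|\sum_{|I|=l}c_I\xi_I\|_p\le(\rho^2p)^{l/2}\|c\|_2$. By duality, with $p'=p/(p-1)$, every function $G$ of the labels satisfies
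$$\sum_{|I|=l}(\mathbb E_0[G\xi_I])^2\le(\rho^2p)^l\|G\|_{p'}^2.\tag{A.2}$$

**Step (ii): The level inequality under $\theta$.** Let $X'\subseteq X$. Let $G_v$, $v\in\{0,1\}^M$, be functions of the labels with disjoint supports and $|G_v|\le1$. Put
$$P_v(\theta)=\sum_{I\subseteq X',\,|I|=k}\mathbb E_0[G_v\xi_I]\,(F_\theta)_I .$$
We claim that
$$\sum_v\|P_v\|_{L^2(\theta)}\le6^k2^{M/p}\sum_{j=0}^k(\rho^2p)^{(k-j)/2}\omega_j^{1/2}.\tag{A.3}$$

Group the $k$-subsets of $X'$ by the value $y=\partial I$. Let $\Xi_y$ be the sum of $\xi_I$ over the group. Distinct groups give orthonormal functions of $\theta$, so $\|P_v\|^2=\sum_y(\mathbb E_0[G_v\Xi_y])^2$.

Fix a representative $I_y$ of each group. A member $I$ splits into $I'=I\cap I_y$ and $I''=I\setminus I_y$. The set $I''$ is clustered, because $I\triangle I_y$ is empty or is an even cover of size $2|I''|$.

To decouple the two parts, let $\mathcal R$ be a uniformly random subset of $X'$. Let $\Gamma_{j,y'}$ be the sum of $\xi_{I''}$ over clustered $I''\subseteq\mathcal R$ with $|I''|=j$ and $\partial I''=y'$. The event $\{I''\subseteq\mathcal R,\ I_y\cap\mathcal R=\emptyset\}$ has probability $2^{-k-j}$ if $I''$ and $I_y$ are disjoint, and zero otherwise. Hence
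$$\Xi_y=\sum_{j=0}^k2^{k+j}\,\mathbb E_{\mathcal R}\Big[\mathbf 1\{I_y\cap\mathcal R=\emptyset\}\sum_{I'\subseteq I_y,\,|I'|=k-j}\xi_{I'}\,\Gamma_{j,\,y\triangle\partial I'}\Big].$$

The inner sum has at most $2^k$ terms, and the map $(y,I')\mapsto(y\triangle\partial I',I')$ is injective. The triangle inequality, Cauchy–Schwarz and (A.2) give
$$\begin{aligned}\|P_v\|&\le6^k\sum_j\mathbb E_{\mathcal R}\Big(\sum_{y'}\sum_{|I'|=k-j}(\mathbb E_0[G_v\Gamma_{j,y'}\xi_{I'}])^2\Big)^{1/2}\\&\le6^k\sum_j(\rho^2p)^{(k-j)/2}\,\mathbb E_{\mathcal R}\Big(\sum_{y'}\|G_v\Gamma_{j,y'}\|_{p'}^2\Big)^{1/2}.\end{aligned}$$

Put $\Gamma_j=(\sum_{y'}\Gamma_{j,y'}^2)^{1/2}$. Since $p'\le2$, Minkowski's inequality bounds the last square root by $\|G_v\Gamma_j\|_{p'}$. By Hölder's inequality and the disjointness of the supports,
$$\sum_v\|G_v\Gamma_j\|_{p'}\le2^{M/p}\|\Gamma_j\|_{p'}\le2^{M/p}\|\Gamma_j\|_2\le2^{M/p}\omega_j^{1/2}.$$
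The last step uses the orthogonality of the $\xi_I$. This proves (A.3).

**Step (iii): Summing over the stream.** Let the row vector $\lambda_i(F)$ be the law of $W_i$. Let $U_i^\pm$ be the transition matrices for the labels $\pm1$, and put $\Delta_i=(U_i^+-U_i^-)/2$. Then $\lambda_i=\lambda_{i-1}\Pi_i$, where
$$\Pi_i=(U_i^++U_i^-)/2+bF(z_i)\Delta_i$$
is a stochastic matrix. Both $\Pi_i$ and $\Delta_i$ are contractions in $\ell_1$. Telescoping gives
$$\|\lambda_n-\lambda_n^{\le k}\|_1\le\sum_i\|\lambda_i^{\le k}-\lambda_{i-1}^{\le k}\Pi_i\|_1 .$$

Write $z=z_i$ and $\lambda_{i-1}=\sum_I\hat\lambda(I)F_I$. Multiplication by $F(z)$ sends $F_I$ to $F_{I\triangle\{z\}}$. It therefore commutes with truncation, except on the monomials that cross between degrees $k$ and $k+1$. So
$$\lambda_i^{\le k}-\lambda_{i-1}^{\le k}\Pi_i=b\sum_{|I|=k,\ z\notin I}\big(\hat\lambda(I\cup\{z\})-F(z)\hat\lambda(I)\big)F_I\,\Delta_i .$$
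By (A.1), the two parts of this sum have the form treated in (A.3), with $X'=X\setminus\{z\}$. The functions $G_v$ are $\mathbf 1\{W_{i-1}=v\}\xi_z$ and $\mathbf 1\{W_{i-1}=v\}$, respectively. Summing over $i$ proves (5.3).

Finally, the expectation in (5.4) equals $\mathbb E_0[\chi_{W_n}\sum_I\xi_I]$, where the sum is over $|I|\le k$ with $\partial I=\partial\{z_0\}$. Its square is at most $\sum_I\mathbb E_0\xi_I^2$.

If $z_0\notin I$, then $I$ is nonempty and $I\cup\{z_0\}$ is an even cover, so $I$ is clustered. If $z_0\in I$, then $I\setminus\{z_0\}$ is empty or an even cover, and so is clustered. The sum is therefore at most $\sum_{j=1}^k\omega_j+\rho^2\sum_{j=0}^k\omega_j$. Since $\omega_0=1$ and $\rho\le1$, (5.4) follows. ∎

### A.2 Proof of Lemma 5.2

Let $E$ be an even cover with $|E|\le2j$. For each $z\in E$ and each $i\in[d]$, some other point $z'\in E$ has $L_iz'=L_iz$. A given $z'$ serves at most $u-1$ indices. We can therefore assign to $z$ at least $d/u$ distinct partners, with distinct indices.

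Mark each point of $E$ independently with probability $\pi_0=\eta'/(4r)$. For large $d$, a given point has fewer than $u$ marked partners with probability at most $\pi_0$. Let $E_0$ consist of these points and the marked points. For some marking, $|E_0|\le2\pi_0|E|\le\eta'j/r$.

Every $z\in E$ satisfies $L_iz\in L_i(E_0)$ for at least $u$ indices $i$. Since any $u$ values determine $z$, at most $(dj)^u$ points of $X$ have this property. There are at most $N^{\eta'j}$ choices of the nonempty set $E_0$. The number of clustered $j$-sets is thus at most
$$N^{\eta'j}\binom{(dj)^u}{j}\le(3d^uj^{u-1}N^{\eta'})^j .\qquad∎$$

### A.3 Proof of Lemma 5.3

Take expectations under $F$. The likelihood ratio of $F^z$ to $F$ is $\Lambda_z=\exp(-2F(z)T_z\operatorname{artanh}b)$. For a large constant $C$, Hoeffding's inequality shows that the event $\{|T_z|\le C\sqrt{m\log N}\}$ has probability at least $1-N^{-2r}$ under both laws.

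Multiply $\Lambda_z-1$ by the indicator of this event and subtract the mean. The resulting variables $\Lambda'_z$ are independent, centered and bounded by $\rho'\lesssim\rho\sqrt{\log N}$. They satisfy $\mathbb E|\Lambda_z-1-\Lambda'_z|\le4N^{-2r}$.

Write $\lambda_v=\lambda_v(F)$ and $\lambda_v(F^z)-\lambda_v=x_{zv}+y_{zv}$, where $x_{zv}=\mathbb E[\mathbf 1\{W=v\}\Lambda_z']$. For a unit vector $c$, the sum $\sum_zc_z\Lambda'_z$ is sub-Gaussian with parameter $\rho'$. By Jensen's inequality, its mean given $W=v$ is at most $\rho'\sqrt{2\log(1/\lambda_v)}$. Hence
$$\sum_zx_{zv}^2\le2\rho'^2\lambda_v^2\log(1/\lambda_v).$$

Considering separately the cases $|y_{zv}|\le|x_{zv}|$ and $|y_{zv}|>|x_{zv}|$, we also have
$$\big(\sqrt{\lambda_v(F^z)}-\sqrt{\lambda_v}\big)^2\le4x_{zv}^2/\lambda_v+2|y_{zv}| .$$
Sum over $z$ and $v$, and use that the entropy of $W$ is at most $M$. ∎

### A.4 Proof of Lemma 5.4

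Fix $v$ and write $P=\lambda_v^{\le k}$. Let $e_v$ be the sum of $\mathbb E|\lambda_v(F')-P(F')|$ over $F'=F$ and all $F'=F^z$. Put $a=\bar\lambda_v+e_v$, which we may assume is positive. Then $\mathbb E\lambda_v(F')\le a$ and $\sum_ve_v\le(|X'|+1)\zeta$.

First,
$$\mathbb E\big(\sqrt{\lambda_v(F)}-\sqrt{\bar\lambda_v}\big)^2\le3e_v+4\operatorname{Var}(P)/a.\tag{A.4}$$
If $e_v\ge\bar\lambda_v$, this holds because the left side is at most $a+\bar\lambda_v$. Otherwise, comparing both roots with $\sqrt{P_+}$ bounds it by $2e_v+2\operatorname{Var}(P)/\bar\lambda_v$, and $a\le2\bar\lambda_v$.

Let $y_z=P(F)-P(F^z)$. The first four moments of a polynomial of degree at most $k$ in $F$ are the same as on the uniform cube. So Parseval's identity gives $\operatorname{Var}(P)\le\sum_z\mathbb Ey_z^2$. Hypercontractivity and the Paley–Zygmund inequality give
$$\mathbb P(y_z^2\ge\mathbb Ey_z^2/2)\ge9^{-k}/4=:6c.$$

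For $F'\in\{F,F^z\}$, each of the bounds $\lambda_v(F')\le a/c$ and $|\lambda_v(F')-P(F')|\le e_v/c$ fails with probability at most $c$. So with probability at least $c$, these four bounds, the lower bound on $y_z^2$ and the event $\mathcal E$ all hold. In that case
$$\big(\sqrt{\lambda_v(F)}-\sqrt{\lambda_v(F^z)}\big)^2\ge\frac c{4a}\Big(\frac{\mathbb Ey_z^2}4-\frac{4e_v^2}{c^2}\Big).$$
Since $e_v\le a$, it follows that
$$\mathbb Ey_z^2/a\lesssim\mathbb E\big[\mathbf 1_{\mathcal E}\big(\sqrt{\lambda_v(F)}-\sqrt{\lambda_v(F^z)}\big)^2\big]+e_v .$$
Sum over $z$, insert the result in (A.4), and sum over $v$. ∎

## Appendix B Proof of Theorem 4.5

We obtain error $\varepsilon^{1-O(\eta)}$, with losses $\varepsilon^{-O(\eta)}$ in samples and memory. Renaming $\varepsilon$ and $\eta$ then gives the statement. We may assume that $\delta$ is a power of two, and we ignore cubes of zero mass.

**Step (i): Nets and parameters.** We first show that the restrictions of $\mathcal G$ to a cube $B$ of side $\delta$ have an $O(\varepsilon)$-net in sup-norm of logarithmic size $O(h(\delta)\log(1/\varepsilon))$.

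The first $j-1$ layers map $B$ into a box of side $O(\delta^{\bar\beta_{j-1}})$. Enlarge this box to a union of cells of mesh $\varepsilon^{1/\beta_j^*}$. For each component of $g_j$, record its variables, the box, and its Taylor coefficients at the mesh points, to precision $\varepsilon^{\beta_j/\beta_j^*}$. This takes $O(h(\delta)\log(1/\varepsilon))$ bits.

Two functions with the same record have $j$-th layers within $O(\varepsilon^{\beta_j/\beta_j^*})$ on the box. The composition of the later layers is Hölder continuous with exponent $\beta_j^*/\beta_j$. Exchanging one layer at a time shows that the two functions are within $O(\varepsilon)$ on $B$.

Taking $\delta=1$ and one function per action gives a net $\mathcal N$ with $\log_2|\mathcal N|\lesssim\varepsilon^{-\kappa}\log(1/\varepsilon)$. Clip its members at $\pm V_{\max}$.

Round states to the centers of dyadic cells of side $\asymp\varepsilon^{1/\bar\beta_q}$, chosen to refine the cubes. This changes every function in $\mathcal G$ by $O(\varepsilon)$. Round each target randomly and without bias to $\pm V_{\max}$. Fix an iteration $k$, and let $f^*$ be the regression function of the rounded data. By Assumption 4.1, some $f^\circ\in\mathcal N$ is within $O(\varepsilon)$ of both $f^*$ and $T\tilde Q_k$, $\sigma$-almost everywhere.

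The parameters are as follows.

- The scales $e$ are the powers of two in $[\varepsilon^{1-\eta},1]$.
- The levels $\ell$ are the powers of two from $\ell_0\asymp\varepsilon^{-3\eta}$ to $\ell_1\asymp\ell_0+h(\delta)\log(1/\varepsilon)$, with a large enough constant in $\ell_1$.
- The number of rounds is governed by $n_1=\lceil n_*\log(1/\varepsilon)\rceil$, and $C_0$ is a large constant.

There are at most $2^\ell$ candidates. Below the top level, this holds because their balls of radius $e/16$ are disjoint. At the top level, it follows from the local net. A round with no candidates is skipped.

**Step (ii): One round.** Condition on the past and on $B$. Define
$$\varphi(e)=-\log_2w(\mathrm{Ball}_B(f^\circ,e)),\qquad\bar\varphi=\min\{\max\{\varphi,\ell_0\},\ell_1\}.$$
Let $\varrho_B$ be the least radius at which the ball around $f^\circ$ has weight greater than $2/3$. Let $\varrho_B'=\sup\{e:\varphi(e)>\ell_0\}$, with $\sup\emptyset=0$. Both radii are at most 2.

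If $\ell\ge\bar\varphi(e/16)$, then $f^\circ$ is heavy, so some candidate is within $e/8$ of it. In units of $V_{\max}$, the excess squared loss of a candidate $g$ is bounded, has mean $\|g-f^*\|_B^2$, and has variance at most 16 times that mean. Bernstein's inequality and a union bound give, with probability at least $1-2^{-\ell}$,
$$\|\hat g-f^*\|_B^2\le2\min_g\|g-f^*\|_B^2+O(e^2/C_0).$$
For large $C_0$ and small $\varepsilon$, this implies $\|\hat g-f^\circ\|_B\le e/2$. Call a round with this property *accurate*.

Define the *gain* of a round as the increase in $\log_2w(f^\circ)$. The gain is always at least $-1$, and it is nonnegative in an accurate round. If the round is accurate and $2e<\varrho_B$, the update takes place and the gain is at least
$$\log_2\frac{1+2^{\varphi(2e)}}2\ge\frac{\varphi(2e)}2.$$

If $\ell<\bar\varphi(e/16)$, then $e\le16\varrho_B'$. Summing the probabilities $e^2/\ell$, the expected negative part of the gain is
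$$O(\varepsilon^{3\eta}\varrho_B'^2+2^{-\ell_0}).\tag{B.1}$$

To bound the positive part, take any $\varrho\in[\varepsilon^{1-2\eta},\varrho_B]$. The interval $[\varepsilon^\eta\varrho,\varrho/4]$ contains a chain of $\Omega(\log(1/\varepsilon))$ scales with successive ratio 32. Along this chain, the product of the ratios $\bar\varphi(e/16)/\bar\varphi(2e)$ telescopes to at most $\ell_1=\varepsilon^{-O(1)}$. So one of the ratios is $O(1)$.

At that scale, take the least level $\ell\ge\bar\varphi(e/16)$. This pair contributes an expected gain of order at least
$$e^2\varphi(2e)/\bar\varphi(2e)\ge\varepsilon^{2\eta}\varrho^2\min\{1,\varphi(2e)/\ell_0\}.$$

If $\varrho_B'\ge\varepsilon^{1-2\eta}$, the choice $\varrho=\varrho_B'$ gives $\Omega(\varepsilon^{2\eta}\varrho_B'^2)$, which exceeds twice (B.1) for small $\varepsilon$. Otherwise (B.1) is $O(\varepsilon^{2-\eta})$. The choice $\varrho=\varrho_B$, when it is admissible, gives $\Omega(\varepsilon^{5\eta}\varrho_B^2)$. In all cases,
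$$\mathbb E[\text{gain}\mid\text{past},B]\ge c\,\varepsilon^{5\eta}\varrho_B^2-C\varepsilon^{2-\eta}.$$

The total gain never exceeds $\log_2|\mathcal N|$. Summing over $n_1$ rounds gives
$$\sum_{\text{rounds}}\mathbb E\varrho_B^2\lesssim\varepsilon^{2-6\eta}n_1.\tag{B.2}$$

Two balls of weight greater than $2/3$ intersect. So the center chosen on $B$ is within $2\varrho_B$ of $f^\circ$. Since the number of rounds is uniform, (B.2) yields
$$\mathbb E\|\tilde Q_{k+1}-T\tilde Q_k\|_\sigma^2\lesssim\varepsilon^{2-6\eta}.\tag{B.3}$$

**Step (iii): Resources and error propagation.** Each transition stored in $B$ costs $1/\sigma(B\times\mathcal A)$ observed transitions on average. A round therefore reads $O(\delta^{-r}\log^2(1/\varepsilon))$ transitions in expectation.

A log entry has $O(\ell)$ bits. If $e>16\varrho_B$, then, except with probability $2^{-\ell}$, the round is accurate and writes nothing. By (B.2), the expected length of a log is $O(\varepsilon^{-\kappa-7\eta})$.

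The buffer can be kept as a list of $O(\ell_1\varepsilon^{-2})$ rounded samples. It can also be kept as a count and a sum of targets for each of the $O(\delta^r\varepsilon^{-r/\bar\beta_q})$ cell-action pairs in $B$, since these determine the least-squares candidate. We use the smaller representation. Besides the buffer and a few counters, only the current and previous logs are stored.

Finally, we use Theorem 6.1 of Fan et al., whose proof applies to any measurable iterates bounded by $V_{\max}$. Under Assumption 4.2, the greedy policy $\pi_K$ of $\tilde Q_K$ satisfies
$$\|Q^*-Q^{\pi_K}\|_{1,\mu}\le\frac{2\phi_0\gamma}{(1-\gamma)^2}\max_{k<K}\|\tilde Q_{k+1}-T\tilde Q_k\|_\sigma+\frac{4\gamma^{K+1}}{(1-\gamma)^2}.$$
Take $K\asymp\log(1/\varepsilon)$ with $\gamma^K\le\varepsilon$. By (B.3) and Markov's inequality, the error is $\varepsilon^{1-O(\eta)}$ with probability $1-o(1)$.

Stop the algorithm if a log or the sample count exceeds $\varepsilon^{-\eta}$ times the bound on its expectation. This happens with probability $o(1)$, and it makes both resource bounds deterministic. ∎
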